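# Securing Rare-Event Learning in Autonomous Vehicle Fleets via Twin Resets: A Tight Speedup Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated reinforcement learning (FRL) appeals to autonomous driving because a fleet meets accidents that no single vehicle does. Under poisoning, however, an accident seen by a few agents looks like a forgery. We determine how much of the fleet's advantage survives. Suppose that $K$ agents, a constant fraction of them malicious, each make $n$ simulator calls, and that an episode of length $H$ ends in a collision with probability $p$. If episodes can only be run from the start, detecting this risk takes $n=\Omega(1/p)$ for every $K$. If digital twins can be reset to shared snapshots and collisions build up gradually, then
$$Kn=p^{-1-\Theta(\log H/\log n)}$$
is necessary and sufficient over a broad parameter range. The upper bound is attained by TwinSplit, which tolerates a malicious majority and needs no seeds, densities or criticality score. It estimates the risk to relative accuracy and supports policy optimization on the logarithm of the risk. The lower bound holds for all interactive protocols.

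## I. Introduction

The collisions that decide whether a driving policy is safe are extremely rare [2], [3]. Zhang et al. [1] address this by pooling the experience of many agents, each training in a digital twin (DT). Their defense, SecApp, protects the pool by discarding updates that disagree with the majority.

These two steps pull against each other. Pooling is valuable because of events that few agents see, and a filter removes what few agents report. Existing theory does not settle the conflict. The convergence bound in [1] does not improve with $K$ and makes no use of the twin. The bounds in [4]–[6] stop improving with $K$ once a constant fraction of agents is malicious. This leaves a basic question: *can a poisoned fleet learn from events too rare for any one member to see, and what does a twin contribute?*

**Main Contribution:** One ability of a twin changes the answer, namely resetting to a snapshot produced by someone else. In our protocol, TwinSplit, no party ever uses another party's samples as evidence. A party runs its own simulations and lets advisers say which snapshots deserve extra copies. Bad advice wastes a bounded amount of work but causes no bias. A benign adviser obtains good advice by running the same protocol at a coarser resolution.

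**Theory Achievement:** Each level of this recursion loses a factor polynomial in $H$. We prove that every protocol must pay such a factor per level. For a fleet of $K=\lceil 1/p\rceil$ agents, the picture is as follows.

| Setting | Simulator calls per party |
|---|---|
| No attacker | $O(H)$ |
| Poisoning, no resets | $\Omega(1/p)$ |
| Poisoning, with resets | $\exp\Theta\big(\sqrt{\log(1/p)\log H}\big)$ |

In summary:

- We estimate rare risks to relative accuracy against any constant malicious fraction below one (Theorem 1).
- We prove a lower bound that matches up to the constant in the exponent of the overhead (Theorem 2 and Corollary 1).
- We show that both resets and gradual buildup are needed (Proposition 1).
- We obtain an FRL method whose guarantee stays meaningful as the collision rate tends to zero (Corollary 2).

**Notations:** $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes a constant that may change between statements.

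## II. Motivation and Observation

***Observation 1. Additive guarantees say little about rare collisions.*** Let $\rho(\mathbf w)$ be the collision probability of a policy whose score function is bounded by $G$. Then $\|\nabla\rho\|\le HG\rho$. Every policy with $\rho\le\gamma/(HG)$ is therefore $\gamma$-stationary, even if a small change would halve its risk. A useful guarantee must be relative to $\rho$.

***Observation 2. Independent episodes give almost no speedup under poisoning.*** Suppose each agent runs $n\ll\alpha/p$ episodes. Fewer than an $\alpha$ fraction of the agents then see a collision. An attacker controlling that fraction can forge all these reports in a perfectly safe environment, and no aggregation rule can tell the difference.

***Observation 3. A rare accident is often a chain of ordinary steps.*** A gap narrows, the leader brakes, and the follower reacts late. A party that knew which intermediate states were dangerous could reproduce the accident cheaply by resetting to them. Finding those states takes the whole fleet, but following advice about them requires no trust.

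## III. Problem Statement and System Architecture

**Environment:** A fixed policy turns the driving task into a Markov chain with kernel $P$, initial state $s_0$ and horizon $H$. The state space is countable, and each state carries its time index. A known set $\mathcal C$ of time-$H$ states records that a collision has occurred. Let $V(s)$ be the probability of reaching $\mathcal C$ from $s$. The *risk* is $V(s_0)$.

Fix $B\ge1$. A step $s\to s'$ is *$B$-gradual* if $V(s')\le BV(s)$. Let $W(s)$ be the probability of reaching $\mathcal C$ using only such steps. Thus $W=V=\mathbf 1_{\mathcal C}$ at time $H$, and
$$W(s)=\mathbb E_{s'\sim P(\cdot|s)}\big[W(s')\mathbf 1\{V(s')\le BV(s)\}\big]\le V(s).$$
For example, $W=V$ if the risk depends on each step only through a disturbance whose values all have probability at least $1/B$. The risk can then be as small as $B^{-H}$.

**Twin access:** The parties are a trusted server and $K$ agents, who communicate through the server. A *twin call* takes a state $s$ and returns a fresh sample from $P(\cdot|s)$. Each benign party, including the server, makes at most $n$ calls. Seeds and transition probabilities are unavailable, so nobody can check that a reported transition took place.

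**Threat model:** At most $\alpha K$ agents are malicious, where $0<\alpha<1$. They are chosen before the protocol starts, and they may collude and send arbitrary messages.

**Attacker's knowledge:** The attacker knows the environment, the protocol and the whole past, including every benign sample. It does not know random outcomes that have yet to be drawn.

**Defender's knowledge and goal:** The server is given $H$, $B$, $\alpha$ and a resolution $p$, and wants to estimate the risk. For lower bounds we use an easier task. A protocol *detects risk $p$* if it distinguishes $V(s_0)=0$ from $V(s_0)\ge p$ with probability at least $2/3$. It must do so under every attack, in every environment whose steps are all $H$-gradual.

## IV. TwinSplit Solution

TwinSplit has two mutually recursive routines. The party that runs a routine is its *owner*. For a depth $J$, let $b=p^{-1/J}$ and $\tau_j=b^{-j}$. Level $j$ resolves risks down to $\tau_j$. The integers $c,R,m,\kappa$ are set in Appendix A.

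**Algorithm 1: $\mathrm{Rehearse}_j(s)$.**

1. The server draws $c$ advisers independently and uniformly from $[K]$.
2. The owner starts with one particle, at state $s$ and with weight $1$.
3. Until time $H$, repeat:
   - The owner sends the current particles $(s_i,w_i)$ to the advisers.
   - Each adviser requests extra copies of particles, at most $R$ in total. Invalid or missing requests count as zero.
   - A benign adviser computes $g_i=\mathrm{Est}_{j-1}(s_i)+\tau_{j-1}$, acting as owner of these calls. It requests $\lfloor Rw_ig_i/\sum_{i'}w_{i'}g_{i'}\rfloor$ copies of particle $i$.
   - Let $n_i$ be one plus the total request for particle $i$. The owner replaces that particle by $n_i$ successors drawn from its own twin, each with weight $w_i/n_i$.
4. Return the total weight $Z$ of the particles in $\mathcal C$.

**Algorithm 2: $\mathrm{Est}_j(s)$.**

1. If $j=0$, return $0$.
2. Run $m$ copies of $\mathrm{Rehearse}_j(s)$ in parallel.
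3. Discard the $\kappa$ largest outputs. Return the sum of the others divided by $m$.

The server outputs $\widehat V=\mathrm{Est}_J(s_0)$.

**Remark:** Particles are never killed, so their weights always sum to one. A malicious adviser cannot cancel a request made by a benign one. One benign adviser per rehearsal is therefore enough.

## V. Theoretical Analysis of Robustness Guarantees

The first theorem makes no assumption on the environment.

**Theorem 1 (Accuracy and cost of TwinSplit).** *Let $p,\varepsilon,\delta\in(0,1/2]$, let $1\le J\le\log_2(1/p)$ be an integer, and put*
$$L=\frac{HB}{(1-\alpha)\varepsilon}\ln\frac{e}{p\delta}.$$
*For an absolute constant $C$, TwinSplit uses $O(JH^J)$ communication rounds and*
$$n\le L^{C}p^{-1/J}+\frac{L^{CJ}}{Kp}\tag{1}$$
*twin calls per party. Under every attack, with probability at least $1-\delta$,*
$$W(s_0)-\varepsilon V(s_0)-p\ \le\ \widehat V\ \le\ (1+\varepsilon)V(s_0).$$
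*The upper inequality holds even if all agents are malicious.*

The proof is in Appendix A, and the cost is counted in Section VI. The key step shows that advice accurate down to $\tau$ keeps $Z$ below roughly $V(s)+\tau$, up to polynomial factors. Averaging about $b$ rehearsals then improves the resolution to $\tau/b$.

**Theorem 2 (The overhead is unavoidable).** *Let $p\le1/2$, $\lambda=\log_2(1/p)$ and $H\ge(320\lambda/\alpha)^4$. Every protocol that detects risk $p$ satisfies, for every integer $1\le J\le\lambda$,*
$$n\ \ge\ \min\Big\{H^{-1/4}p^{-1/J},\ \frac{H^{J/4}}{8Kp}\Big\}.\tag{2}$$

The proof is in Appendix B. The hard accident has $J$ stages, and each stage starts with a short-lived precursor that can appear at many times. The attacker plants precursors so that any single precursor from an agent carries no information. Inspecting a second one from the same agent requires branching at the right moment. This costs a power of $H$ in every stage.

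**Corollary 1 (Speedup law).** *Fix $\alpha\in(0,1)$ and let $(320\log_2(1/p)/\alpha)^4\le H\le1/p$. With constants depending only on $\alpha$:*

1. *If $H^C\le n\le1/(Hp)$, the smallest fleet that can detect risk $p$ satisfies $Kn=p^{-1-\Theta(\log H/\log n)}$.*
2. *If $K=\lceil1/p\rceil$, the smallest sufficient budget is $n=\exp\Theta\big(\sqrt{\log(1/p)\log H}\big)$.*

*Proof.* Apply Theorem 1 with $B=H$, $\varepsilon=1/4$, $\delta=1/3$ and resolution $p/2$. Then $L\le H^{O(1)}$, and testing whether $\widehat V>0$ detects risk $p$.

For the upper bound in part 1, take $J=\lceil2\log(2/p)/\log n\rceil$. The first term of (1) is at most $n/2$, so $Kn=H^{O(J)}/p$ suffices. For the lower bound, take $J=\lfloor\log(1/p)/\log(nH)\rfloor\ge1$. The first term of (2) exceeds $n$, so $Kn\ge H^{J/4}/(8p)\ge H^{J/8}/p$. Both values of $J$ are $\Theta(\log(1/p)/\log n)$.

For part 2, take $J=\lfloor\sqrt{\log(1/p)/\log H}\rfloor$. Then $H^J\le p^{-1/J}\le H^{4J}$, so (1) and (2) are both $H^{\Theta(J)}$. ∎

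**Remark:** If $K\le p^{-1+1/J}$ for a constant $J$, then (1) gives linear speedup up to a polynomial in $L$. Near $K=1/p$, with $H$ polylogarithmic in $1/p$, the speedup is $K^{1-o(1)}$. In that regime no protocol achieves $K/\operatorname{polylog}K$.

**Proposition 1 (Resets and gradual buildup are needed).** *Fix any environment, any $K$ and any protocol.*

- *(a) Suppose that $V(s_0)<1$ and each party can only sample $n$ whole episodes from $s_0$. There is a collision-free environment, with an attack, in which the server's view is within total variation distance $2nV(s_0)/\alpha$ of its view in the unattacked original.*
- *(b) Suppose resets are allowed and $B>1$. The same holds with distance $2n/(\alpha B)$, for an environment whose risk is at most $(1-1/B)^{-H}W(s_0)$.*

The proof is in Appendix C. Part (b) explains why $W$ appears in Theorem 1. A large enough fleet sees the gradual risk with a budget polynomial in $L$. No fleet can confirm the remaining risk with a budget much below $\alpha B$.

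We now turn to learning. As in [1], assume $\|\nabla\log\pi_{\mathbf w}(a|s)\|\le G$ and $\|\nabla^2\log\pi_{\mathbf w}(a|s)\|\le M$. Let $\rho(\mathbf w)$ be the risk of $\pi_{\mathbf w}$, and put $S=2H^2G^2+HM$.

**Corollary 2 (Policy optimization).** *Let $0<\gamma\le HG$ and $\varepsilon=\gamma/(64HG)$. Suppose $W(s_0)\ge(1-\varepsilon)V(s_0)$ for every policy. There is a method with at most $T=2+\lceil11S\gamma^{-2}\ln(2/p)\rceil$ iterations that has the following property under every attack. With probability at least $1-\delta$, each update lowers the risk, and the output satisfies*
$$\rho(\mathbf w)\le2p\qquad\text{or}\qquad\|\nabla\ln\rho(\mathbf w)\|\le\gamma.$$
*Its budget is $T$ times the right side of (1), with a larger $C$ and with $\delta/T$ in place of $\delta$.*

The proof is in Appendix D.

## VI. Computational Efficiency

We prove (1) here. A rehearsal never holds more than $1+cRH$ particles. With $A=2cRH^2$, its owner makes at most $A$ twin calls, and each adviser needs at most $A$ calls to $\mathrm{Est}_{j-1}$. The server enforces these quotas, so malicious agents cannot create additional work.

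The server makes at most $mA$ twin calls. An adviser's seat costs its holder at most $mA^2$ twin calls at level $j\ge2$, and none at level $1$. There are at most $(mcA)^{J-j}$ calls to $\mathrm{Est}_j$, each with $mc$ seats. Hence at most $Q=(mcA)^{J-1}$ seats have a cost.

Let $x=\lceil6Q/K+\log_2(2Q/\delta)\rceil$. The probability that some agent receives more than $x$ of these seats is at most
$$K\binom{Q}{x+1}K^{-x-1}\le Q\Big(\frac{eQ}{Kx}\Big)^x\le\frac\delta2.$$
In that event the server halts and outputs $0$. Thus $n\le mA^2x$ always holds.

The parameters in Appendix A satisfy $m\le bL^{O(1)}$ and $c,A\le L^{O(1)}$. Since $b^J=1/p$, this gives (1).

All calls made at one step of a rehearsal run in parallel. Level $j$ therefore consists of at most $H$ consecutive executions of level $j-1$ and $O(H)$ further exchanges. This gives $O(JH^J)$ rounds.

## VII. Related Works

**Byzantine-robust FRL.** Fan et al. [4] and Zhang et al. [1] bound the gradient norm. Ganesh et al. [5] obtain global guarantees with $\widetilde O(\epsilon^{-2}(1/K+\alpha^2))$ episodes per agent. Chen et al. [6] and Maity and Mitra [7] study value-based methods. These guarantees are additive. The tension between rare inputs and poisoning defenses appears in [8], and the use of a little trusted data against a malicious majority appears in [9]. Proposition 1 is the classical contamination argument [10], applied to whole agents as in [11].

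**Rare-event simulation.** Splitting goes back to Kahn and Harris [12]. Algorithm 1 is a form of weighted-ensemble simulation [13], whose unbiasedness under adaptive splitting is known [14]. Applications to driving use a supplied or learned measure of danger and trust the simulation workers [15], [16]. Guiding a rollout by lower-level rollouts is the idea behind nested Monte Carlo search [17].

**Verifying untrusted work.** Reproducible computations can be checked by running them again [18], [19], which our twins do not permit. Doubly-efficient debate [20] handles stochastic oracles to additive accuracy, with provers that can each afford the whole computation. Here no single party can. We know of no earlier counterpart to Theorem 1 or Theorem 2.

## VIII. Conclusion

Poisoning removes the benefit of pooling rare accidents when agents can only run independent episodes. Twin resets restore almost all of it for accidents that build up gradually, even against a malicious majority. The remaining overhead is $H^{\Theta(\log(1/p)/\log n)}$, and no protocol avoids it.

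## Appendix A: Proof of Theorem 1

Set
$$\zeta=\frac{\varepsilon}{5J},\qquad \ell=C_0\ln\frac{L}{p\delta},\qquad \delta'=3e^{-\ell},$$
$$c=\Big\lceil\frac{\ell}{1-\alpha}\Big\rceil,\qquad R=\Big\lceil\frac{4HB}{\zeta^3}\Big\rceil,\qquad \kappa=\Big\lceil\frac{6\ell}{\zeta^2}\Big\rceil,\qquad m=\Big\lceil\frac{4b\kappa}{\zeta^3}\Big\rceil.$$
Since $A=2cRH^2\le\ell L^{O(1)}$, a large absolute constant $C_0$ ensures $(A+1)\delta'\le\min\{p,\delta\}/4$.

We analyze the protocol without the halting rule of Section VI, which adds at most $\delta/2$ to the failure probability. A call to $\mathrm{Est}_j(s)$ is *accurate* if
$$W(s)-5j\zeta V(s)-\tau_j\le\mathrm{Est}_j(s)\le(1+\zeta)V(s).\tag{3}$$
The owner is benign in all three lemmas below.

**Lemma 1 (Advice causes no bias).** *Let $\phi$ be a bounded function of paths. Condition on the history just before particle $i$ is expanded. The weighted sum of $\phi$ over its final descendants has expectation $w_i\,\mathbb E_P[\phi\mid\text{the path of }i]$. In particular, $X_t=\sum_iw_iV(s_i)$, summed over the particles at time $t$, is a martingale that starts at $V(s)$ and ends at $Z$.*

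*Proof.* The number $n_i$ is fixed before the successors are drawn. Each successor has law $P(\cdot|s_i)$ and weight $w_i/n_i$. The claim follows by backward induction on time. ∎

**Lemma 2 (Parallel rehearsals concentrate).** *Let $F$ take values in $[0,\Lambda]$, let $\mu,x>0$, and let $\Sigma=\sum_{i=1}^mF(Z_i)$ be summed over the rehearsals of one call.*

- *If $\mathbb EF(Z)\le\mu$ under every attack on one rehearsal, then $\Pr[\Sigma\ge m\mu+x]\le\exp\big(-\frac{x^2}{\Lambda(2m\mu+x)}\big)$.*
- *If $\mathbb EF(Z)\ge\mu$ under every such attack, then $\Pr[\Sigma\le m\mu-x]\le\exp\big(-\frac{x^2}{2\Lambda m\mu}\big)$.*

*Proof.* This is the usual parallel repetition argument for public-coin games [21]. Fix the malicious set and a real number $\eta$. Let $h$ be a partial history of one rehearsal, including its nested calls. Define $\Psi(h)$ as the supremum over attacks of $\mathbb E[e^{\eta F(Z)}\mid h]$.

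A move by the attacker cannot increase $\Psi$. A benign move depends only on $h$ and fresh randomness, so it does not increase $\Psi$ in expectation. Order the moves of all $m$ rehearsals in time. Each move changes one factor of $\prod_i\Psi(h_i)$, so this product is a supermartingale. By convexity,
$$\mathbb Ee^{\eta\Sigma}\le\Psi(\emptyset)^m\le\exp\big(m\mu(e^{\eta\Lambda}-1)/\Lambda\big),$$
for $\eta>0$ in the first case and $\eta<0$ in the second. The standard Chernoff bounds follow. ∎

**Lemma 3 (One benign adviser suffices).** *Suppose each benign call to $\mathrm{Est}_{j-1}$ is accurate with conditional probability at least $1-\delta'$. Put $v=V(s)$ and $\Lambda=(v+\tau_{j-1})/\zeta^2$. Under every attack, $\mathrm{Rehearse}_j(s)$ satisfies*
$$\mathbb E\big[Z\mathbf 1\{Z\le\Lambda\}\big]\ge W(s)-(5j-2)\zeta v-p/4.$$

*Proof.* A *fault* occurs if no adviser is benign, or if a call by the first benign adviser is inaccurate. Its probability is at most $\alpha^c+A\delta'\le p/4$. Before a fault, (3) shows that this adviser's values satisfy
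$$W(s_i)-5(j-1)\zeta V(s_i)\le g_i\le2\big(V(s_i)+\tau_{j-1}\big).\tag{4}$$

Let $\mathcal F_t$ be the history after the advice at time $t$ and before the successors are drawn. Let $\sigma$ be the first time at which a fault has occurred or $X_t>\Lambda$. If there is no such time, let $\sigma=H$.

A particle at a time $t<\sigma$ is *neglected* if $g_i<\zeta V(s_i)$. A particle is *counted* if all steps on its path are $B$-gradual and none of its strict ancestors is neglected. For $t\le\sigma$, define
$$U_t=\sum_{i\text{ counted at time }t}w_iW(s_i)\le X_t\le1.$$

*Mean.* For $t<\sigma$, the recursion for $W$ gives
$$\mathbb E[U_{t+1}\mid\mathcal F_t]=U_t-\sum_{i\text{ counted and neglected}}w_iW(s_i).$$
By (4), a neglected particle has $W(s_i)\le(5j-4)\zeta V(s_i)$. No counted and neglected particle descends from another. By Lemma 1, the expected sum of $w_iV(s_i)$ over all such particles is therefore at most $\mathbb EZ=v$. Hence
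$$\mathbb EU_\sigma\ge W(s)-(5j-4)\zeta v.\tag{5}$$

*Second moment.* Let $i$ be counted and not neglected at a time $t<\sigma$. We have $n_i\ge Rw_ig_i/\sum_{i'}w_{i'}g_{i'}$. Each successor of $i$ thus contributes to $U_{t+1}$ at most
$$\frac{w_i}{n_i}BV(s_i)\le\frac{B}{\zeta R}\sum_{i'}w_{i'}g_{i'}\le\frac{2B(X_t+\tau_{j-1})}{\zeta R}\le\frac{\zeta^2\Lambda}{H}.$$
These contributions are nonnegative and conditionally independent, so
$$\mathbb E[U_{t+1}^2\mid\mathcal F_t]\le U_t^2+\frac{\zeta^2\Lambda}{H}U_t.$$
Summing over time and using $\mathbb EX_t=v$ gives $\mathbb EU_\sigma^2\le v^2+\zeta^2\Lambda v\le2\zeta^2\Lambda v$.

*Conclusion.* Doob's inequality gives $\Pr[\max_tX_t>\Lambda]\le v/\Lambda$. By Cauchy–Schwarz, this event contributes at most $\sqrt2\,\zeta v$ to $\mathbb EU_\sigma$. A fault contributes at most $p/4$. Outside these two events, $U_\sigma=U_H\le Z\le\Lambda$. Subtracting both contributions from (5) proves the lemma. ∎

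*Proof of Theorem 1.* We show by induction that every benign call is accurate with conditional probability at least $1-\delta'$. At level $0$ this holds because $\tau_0=1$. Consider level $j\ge1$, and write $v=V(s)$.

*Upper inequality.* If $v=0$, all outputs are zero. Otherwise let $\Lambda^+=2mv/\kappa$. Lemma 1 and Markov's inequality give $\Pr[Z>\Lambda^+]\le\kappa/(2m)$. By Lemma 2, each of the following fails with probability at most $e^{-\ell}$:

- fewer than $\kappa$ outputs exceed $\Lambda^+$ (the exponent is $\kappa/6$);
- $\sum_i\min\{Z_i,\Lambda^+\}\le(1+\zeta)mv$ (the exponent is at least $\zeta^2\kappa/6$).

When both hold, all outputs above $\Lambda^+$ are discarded and $\mathrm{Est}_j(s)\le(1+\zeta)v$. This argument does not need any benign adviser.

*Lower inequality.* Let $\Lambda$ be as in Lemma 3, and put $u=\zeta v+\tau_j/4$. Then $\Lambda\le4bu/\zeta^3$, so $\kappa\Lambda/m\le u$. With $F(z)=z\mathbf 1\{z\le\Lambda\}$ we obtain
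$$\mathrm{Est}_j(s)\ge\frac1m\sum_iF(Z_i)-u.$$
Let $\mu\le v$ be the lower bound in Lemma 3. If $\mu\le0$, the left side of (3) is nonpositive and there is nothing to prove. Otherwise Lemma 2 shows that the average above is at least $\mu-u$, except with probability
$$\exp\big(-mu^2/(2\Lambda v)\big)\le e^{-\zeta\kappa/2}\le e^{-\ell}.$$
Since $p\le\tau_j$, this gives $\mathrm{Est}_j(s)\ge\mu-2u\ge W(s)-5j\zeta v-\tau_j$.

The three failure probabilities sum to at most $\delta'$, which completes the induction. At $j=J$, inequality (3) implies the theorem. ∎

## Appendix B: Proof of Theorem 2

Assume $n\le H^{-1/4}p^{-1/J}$. We show that $Kn\ge H^{J/4}/(8p)$.

**Parameters.** Put $a=\alpha/(20J)$, $q=a/(1-a)$ and $N=\lceil\sqrt H\rceil$. The assumption on $H$ gives $16H^{-1/4}\le q\le1/19$. Let $r$ be the largest integer with $2^r\le Nqp^{-1/J}/2$. Then
$$2^r\ge nN,\qquad 2^r/4\ge H^{1/4}p^{-1/J}.\tag{6}$$
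Also $JN(r+1)\le N\lambda(1+\log_2N)\le H$.

**Environment.** A state hides three bits $(x,y,z)$, initially $(\theta,0,0)$ with $\theta\in\{0,1\}$. An episode has $J$ phases, each phase has $N$ slots, and each slot has $r+1$ steps.

- The first step of a slot sets $y\leftarrow x\cdot\mathrm{Ber}(q)$.
- Each of the next $r$ steps tosses a fair coin and sets $y\leftarrow0$ on tails.
- At the end of a slot, $z\leftarrow z\vee y$.
- At the end of a phase, $(x,z)\leftarrow(z,0)$.

A collision occurs if $x=1$ after phase $J$. Idle steps at the end pad the horizon to $H$.

If $\theta=0$, the risk is zero. If $\theta=1$, it equals
$$\big(1-(1-q2^{-r})^N\big)^J\ge(Nq2^{-r}/2)^J\ge p.$$
Every possible change of the hidden bits has probability at least $q$. Hence $V(s')\le V(s)/q$, and all steps are $H$-gradual.

To hide the bits, give each triple $D$ random labels from $[D^2]$ at each intermediate time, with disjoint sets for different triples. A call returns a uniformly random label of the new triple. Unassigned labels lead along a fixed collision-free path. Final states show only whether there was a collision.

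The protocol must succeed for every labeling, so it succeeds for a random one. Below, at most $(K+1)n$ calls are made. Let $D\to\infty$. With probability tending to one, no assigned label is guessed or returned twice, and the labels can be coupled with independent uniform ones. We may therefore treat the calls as growing a tree from $s_0$. Each node is owned by the party that created it, and the parties observe only the collision bits at depth $H$.

**Attack.** Draw independent bits $\xi_{k,j}\sim\mathrm{Ber}(a)$ for each agent $k$ and phase $j$. Agent $k$ is malicious if some $\xi_{k,j}=1$. It follows the protocol with an altered twin: when $\xi_{k,j}=1$, the first step of a slot in phase $j$ sets $y\leftarrow1-x$.

Averaged over $\xi_{k,j}$, a single such step by an agent gives
$$\Pr[y=1\mid x]=a(1-x)+(1-a)qx=a,\tag{7}$$
whatever the value of $x$.

By Markov's inequality, more than $\alpha K$ agents are malicious with probability at most $1/20$. The protocol therefore succeeds with probability at least $\frac{19}{20}\cdot\frac23$ for each $\theta$. The laws of its output for $\theta=0$ and $\theta=1$ must be at total variation distance at least $4/15$.

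**Revealing the tree.** A *$j$-node* is a node at the end of phase $j$, and the root is the only $0$-node. A *spark* is a node created by the first step of a slot. Each node at the end of a slot lies $r$ steps below its spark. It is *open* if the $r$ fair coins between them are all heads.

The bit $x$ of a $j$-node is the OR of the values $y$ at the sparks of the open slot-end nodes on its path through phase $j$.

For the analysis, we *read* a $j$-node, $j\ge1$, as follows. No operation is ever repeated.

1. Examine the $N$ slot-end nodes on its path through phase $j$, one at a time. Record only whether each is open.
2. When one is open, *touch* its spark by recording the spark's value $y$.
3. A touch is *late* if the spark's owner is the server, or already owns a touched spark in phase $j$. Before a late touch, read the $(j-1)$-nodes above this spark and above the owner's earlier touched sparks of phase $j$.

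Reading the root records $\theta$. Whenever the protocol creates a node at depth $H$, we read the $J$-node on its path. The *record* consists of these entries, the labels and the parties' own random choices. It determines the tree and the protocol's output.

**Lemma 4.** *(i) The output laws for $\theta=0$ and $\theta=1$ are at total variation distance at most the probability that the root is read. (ii) Given $\theta$ and the record so far, a newly examined node below an untouched spark is open with probability at most $2^{-r}$.*

*Proof.* Fix a partial or complete record, which fixes the tree built so far. Fix any values of the fair coins that agree with the recorded open and closed nodes. We compute the probability of the recorded values $y$, one phase at a time.

Given all randomness of the earlier phases, the values in phase $j$ are independent across owners. By (7), an agent with exactly one recorded value in this phase contributes a factor $a$ or $1-a$. Any other owner contributes a factor that depends only on its recorded values and on the bits $x$ of the $(j-1)$-nodes above them. Those nodes have been read, so the record determines their bits.

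The resulting product does not depend on the chosen coins. It also does not depend on $\theta$ unless the root has been read. Complete records that do not read the root thus have equal probabilities for both values of $\theta$, which proves (i).

It also follows that, given the record, the coins are independent fair coins conditioned only on the recorded open and closed nodes. Different sparks use disjoint sets of coins. Below an untouched spark, every examined node is closed, which is a decreasing event. That a new node is open is an increasing event of probability $2^{-r}$. Harris's inequality [22] states that an increasing and a decreasing event are negatively correlated under a product measure. This proves (ii). ∎

**Lemma 5.** *Let $\nu_j$ be the expected number of $j$-nodes read. Then*
$$\nu_{j-1}\le\frac2N+4\cdot2^{-r}\nu_j.$$

*Proof.* Each read examines at most $N$ nodes in phase $j$. By Lemma 4(ii), the expected number of touches in this phase is at most $N2^{-r}\nu_j$.

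Call a party *exposed* if it is the server or if, by the end of the protocol, it owns a touched spark of phase $j$. A party owns at most $n$ nodes. By (6), the expected number of phase-$j$ sparks owned by exposed parties is at most
$$n(1+N2^{-r}\nu_j)\le n+\nu_j.$$

Each read adds one path to the forest of phase-$j$ paths already read. The new path leaves that forest at a single point. So at most one of its newly examined nodes has a spark that was already in the forest. Every other examination is the first one below its spark. The expected number of examinations below sparks of exposed parties is therefore at most $(n+\nu_j)+\nu_j$.

Whether an examination could produce a late touch is known from the record beforehand, and every such examination is among those just counted. By Lemma 4(ii), the expected number of late touches is at most $2^{-r}(n+2\nu_j)$.

A late touch causes at most two new reads of $(j-1)$-nodes: one for its own spark and one for the owner's first touched spark. Hence $\nu_{j-1}\le2\cdot2^{-r}(n+2\nu_j)$, and (6) gives the claim. ∎

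*Proof of Theorem 2.* We have $\nu_J\le(K+1)n\le2Kn$ and $4\cdot2^{-r}\le1/2$. Lemmas 4 and 5 give
$$\frac4{15}\le\nu_0\le\frac4N+2Kn\,(4\cdot2^{-r})^J.$$
Since $N\ge320^2$, the last term is at least $1/4$. By (6),
$$Kn\ge\frac18\Big(\frac{2^r}{4}\Big)^J\ge\frac{H^{J/4}}{8p}.\qquad∎$$

## Appendix C: Proof of Proposition 1

In both parts, we write the law of one sample as $(1-\eta)P'+\eta P''$, where $P'$ belongs to the alternative environment.

For (a), take $\eta=V(s_0)$ and let $P'$ be the episode law conditioned on no collision. This is a Markov chain with kernel $P(s'|s)(1-V(s'))/(1-V(s))$.

For (b), take $\eta=1/B$ and let $P'(\cdot|s)$ be $P(\cdot|s)$ conditioned on a $B$-gradual step. By Markov's inequality, a step is gradual with probability at least $1-\eta$. Hence $(1-\eta)P'\le P$. This gives the mixture, and it bounds the risk of $P'$ by $(1-\eta)^{-H}W(s_0)$.

Give each party $n$ independent $\mathrm{Ber}(\eta)$ flags in advance. The original environment is obtained by answering flagged calls from $P''$ and the others from $P'$. In the alternative environment, the attacker corrupts the agents that hold a flag, provided there are at most $\alpha K$ of them. These agents follow the protocol but use $P''$ on flagged calls.

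The two executions coincide unless the server holds a flag or too many agents do. These events have probabilities at most $n\eta$ and $n\eta/\alpha$. ∎

## Appendix D: Proof of Corollary 2

Let states record the last action, and let $\phi=\sum_t\nabla\log\pi_{\mathbf w}(a_t|s_t)$. Then $\nabla\rho=\mathbb E[\phi\mathbf 1_{\mathcal C}]$, so $\|\nabla\rho\|\le HG\rho$. Likewise $\|\nabla^2\rho\|\le(H^2G^2+HM)\rho$. Hence $\ln\rho$ is $S$-smooth.

At an iterate with risk $v$, run TwinSplit with accuracy $\varepsilon$, resolution $\varepsilon p$ and failure probability $\delta/(3T)$. If $\widehat V\le p$, stop. In this case $(1-2\varepsilon)v\le(1+\varepsilon)p$, so $v\le2p$. Otherwise $p<2v$ and $|\widehat V-v|\le4\varepsilon v$.

The server then runs $m'$ copies of $\mathrm{Rehearse}_{J+1}(s_0)$, one after another. In each, let $\Gamma$ be the weighted sum of $\phi$ over the colliding particles. Lemma 1 gives $\mathbb E\Gamma=\nabla\rho$, and $\|\Gamma\|\le HGZ$.

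Replace $\Gamma$ by zero when $Z>2\widehat V/\zeta^2$. This threshold is at least the $\Lambda$ of Lemma 3. The conditional bias is therefore at most
$$HG\big(v-W(s_0)+(\varepsilon+3\zeta)v+\varepsilon p/4\big)\le4\varepsilon HGv.$$

Pinelis's inequality [23] states that $m'$ Hilbert-space martingale differences, each of norm at most $D$, have a sum of norm at least $x$ with probability at most $2\exp(-x^2/(2m'D^2))$. So for $m'=O(\varepsilon^{-2}\zeta^{-4}\ln(T/\delta))$, the average $\bar\Gamma$ is within $5\varepsilon HGv$ of $\nabla\rho$, except with probability $\delta/(3T)$. Then $d=\bar\Gamma/\widehat V$ satisfies
$$\|d-\nabla\ln\rho\|\le\frac{9\varepsilon HG}{1-4\varepsilon}\le\frac\gamma4.$$

If $\|d\|\le3\gamma/4$, stop, since $\|\nabla\ln\rho\|\le\gamma$. Otherwise update $\mathbf w\leftarrow\mathbf w-d/S$. By smoothness, $\ln\rho$ decreases by at least
$$\frac{\|\nabla\ln\rho\|^2-\|d-\nabla\ln\rho\|^2}{2S}\ge\frac{3\gamma^2}{32S}.$$
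Updates occur only while $\rho>p/2$, so the method stops within $T$ iterations.

Each iteration makes at most $1+m'cA=L^{O(1)}$ calls to $\mathrm{Est}_J$, and the server makes $m'A$ further twin calls. The count of Section VI, applied to all seats of the run with failure probability $\delta/3$, gives the stated budget. A union bound finishes the proof. ∎

## Appendix E: Limitation and Future Works

The results are theoretical, and the polynomial factors are too large for direct deployment. The constants in the exponents of (1) and (2) differ, and the lower bound needs a horizon at least polylogarithmic in $1/p$.

Benign twins are assumed to share one kernel, so the guarantees concern the simulated environment. The corrupted set is fixed in advance. Theorem 2 does not apply to twins that can reproduce one another's runs from a seed. Determining the exact exponent and allowing heterogeneous twins remain open.
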